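\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The cost of controlling a cascade of $N$ heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how expensive it is to control $N$ one-dimensional heat equations, connected in series through their boundaries, with one scalar input. The coefficients are measurable in space and uniformly bounded, and the diffusivities and coupling gains are bounded away from zero. With no condition on the spectra, we give an explicit formula for the cost of null controllability in time $T$, exact up to a fixed power of $2+N+T+1/T$. For an unstable cascade with no zero eigenvalue, a second formula gives the smallest closed-loop gain achievable by finite-dimensional linear output feedback from the far end. It is exact up to a factor polynomial in $N$ and in the inverse distance from the spectrum to zero. For identical equations we obtain the exact exponential rates in $N$, and the critical time per equation that separates exponentially large from exponentially small null-control costs.
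\end{abstract}

\section{Introduction}

Feedback laws for two heat equations connected through their boundaries have been designed in \cite{tang,LPT2}. Null controllability has been studied in \cite{BB} for boundary couplings and in \cite{LPT3} for cascades with in-domain couplings. For an arbitrary number $N$ of boundary-coupled equations, Lhachemi, Prieur and Tr\'elat \cite{LPT} construct stabilizing output feedbacks with one actuator and one sensor, when the spectra are either disjoint or identical. These results concern a fixed $N$. So does the moment method \cite{FR,AKBGT,BBM}, whose constants depend on the multiplicities and on the clustering of the eigenvalues. They do not say how the effort grows with the length of the cascade. Bounds of this kind are known for finite-dimensional networks \cite{PZB,PY}.

Sharp constants have been found only recently, and for a single equation. Dard\'e and Ervedoza \cite{DE} and Lissy \cite{Lissy} showed that the cost of controlling the heat equation on $(0,1)$ from a Dirichlet boundary is $\exp((\kappa_\star+\mathrm{o}(1))/T)$ as $T\to0$, where $\kappa_\star=\Gamma(1/4)^4/(8\pi^3)$. Glass \cite{Glass} reduced the loss in the upper bound to a power of $T$. Koike and Laheurte \cite{KL} found the uniform controllability times in the vanishing viscosity problem of Coron and Guerrero \cite{CG}.

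The present paper gives two-sided formulas for cascades of any length. The system is
\begin{subequations}\label{eq:sys}
\begin{align}
& y^j_t=(d_j(x)y^j_x)_x+a_j(x)y^j, && 1\le j\le N,\\
& (d_jy^j_x)(t,0)=\gamma_j\,y^{j+1}(t,1),\quad (d_jy^j_x)(t,1)=0, && 1\le j\le N,\\
& y^{N+1}(t,1):=u(t),\quad y(0,\cdot)=y_0\in L^2(0,1)^N,
\end{align}
\end{subequations}
with $x\in(0,1)$, control $u$ and measurement $z(t)=y^1(t,1)$. We call each equation a \emph{cell}. The coefficients are uniformly bounded, and $d_j,\gamma_j$ are bounded away from zero. The system of \cite{LPT} corresponds to $d_j=\gamma_j=1$ and constant $a_j$. The cost of null controllability is
$$K(T)=\sup_{\|y_0\|\le1}\ \inf\big\{\|u\|_{L^2(0,T)}\ \big|\ y(T,\cdot)=0\big\}.$$

Theorem~\ref{thm:cost} expresses $K(T)$, up to a factor polynomial in $N$, $T$ and $1/T$, through $N$ explicit minimizations in one real variable. It holds for all $N$ and $T$, however the spectra of the cells overlap. For $d_j=\gamma_j=1$ and $T\le N$ it yields
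$$\log K(T)=\kappa_\star N^2/T+\mathrm{O}\big(N\log(2+N/T)\big).$$
For identical cells it yields $\log K(\tau N)=N\kappa(\tau)+\mathrm{O}(\log N)$ for each fixed $\tau>0$, with an explicit $\kappa$ and an explicit threshold for the sign of $\kappa$. If the cell is stable and its static gain has modulus at least one, the critical time is exactly twice the mean transit time through the cascade. Theorem~\ref{thm:fb} treats unstable cascades with no zero eigenvalue, and gives a similar formula for the best closed-loop gain achievable by output feedback. For identical cells this gain grows exponentially with $N$. To our knowledge, no sharp dependence on $N$ was known for either problem.

The proofs do not use Riesz bases. Lower bounds come from Rolle's theorem, applied to a real entire function built from the control. Upper bounds come from a $\bar\partial$ problem posed along a level set of a superharmonic function. The two bounds meet at the same real point. Several ingredients have precedents. Bounding a control from below through the zeros of its Laplace transform goes back at least to \cite{CG}, and extremal harmonic weights appear in \cite{DE}. The use of $\bar\partial$ for interpolation and for corona problems is classical \cite{BT,Garnett}. The factor two in the critical time parallels the one found in \cite{KL}.

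Section~\ref{sec:cost} establishes the formula for $K(T)$. Output feedback is treated in Section~\ref{sec:fb} and identical cells in Section~\ref{sec:id}. Section~\ref{sec:concl} concludes.

\section{$N$ heat equations with arbitrary spectra}\label{sec:cost}

The following assumption is in force throughout the paper.

\begin{assum}\label{ass:M}
There is $M\ge1$ such that, for all $j$, the real measurable functions $d_j,a_j$ and the constant $\gamma_j$ satisfy $M^{-1}\le d_j\le M$, $|a_j|\le M$ and $M^{-1}\le\gamma_j\le M$.
\end{assum}

The constants $c,C>0$ depend only on $M$ and may change from line to line. We set $\br s=1+|s|$, $s^-=\max(0,-\re s)$, $s_0=M+1$ and $\hat u(s)=\int_0^Te^{-st}u(t)\dd t$. In this section,
$$p=2+N+T+1/T,\qquad X\lesssim Y\ \text{ means }\ X\le p^CY .$$

\subsection{Spectral properties}

Let $A_jf=(d_jf')'+a_jf$ with Neumann conditions. Denote its eigenvalues by $\lambda_{j,0}>\lambda_{j,1}>\cdots$ and its real orthonormal eigenfunctions by $e_{j,k}$. The min-max principle gives
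$$|\lambda_{j,0}|\le M,\qquad 1+ck^2\le s_0-\lambda_{j,k}\le C(1+k^2).$$
We write $\Lambda$ for the family of all the $\lambda_{j,k}$, with repetitions.

Let $\varphi_j(\cdot,s)$ solve $(d_j\varphi')'+a_j\varphi=s\varphi$ with $\varphi(0)=1/\gamma_j$ and $(d_j\varphi')(0)=0$. Define
$$D_j(s)=(d_j\varphi_j')(1,s),\qquad D=D_1\cdots D_N .$$
In the setting of \cite{LPT}, $D_j(s)=\sqrt{s-a_j}\,\sinh\sqrt{s-a_j}$. In general $D_j$ is entire of order at most $1/2$, with simple zeros at the $\lambda_{j,k}$ (see \cite{Zettl}). By Hadamard's theorem,
\begin{equation}\label{eq:had}
D_j(s)=D_j(s_0)\prod_{k\ge0}\frac{s-\lambda_{j,k}}{s_0-\lambda_{j,k}} .
\end{equation}
We will often use that the modulus of such a product is nondecreasing in $|\im s|$ on every vertical line. Finally, set
\begin{gather*}
\mathcal F_jw(s)=\int_0^1w(x)\varphi_j(x,s)\dd x,\qquad
\rho_j(s)^2=\sum_{k\ge0}\frac{e_{j,k}(1)^2}{|s-\lambda_{j,k}|^2},\\
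\Xi=\{s\in\C \mid \re s\ge s_0\ \text{ or }\ |\im s|\ge s_0+|\re s|\}.
\end{gather*}

\begin{lem}\label{lem:cell}
\begin{enumerate}
\item[(a)] We have $c\le D_j(s_0)\le C$ and $\log|D_j(s)|\le C\br s^{1/2}$. On $\Xi$, $\log|D_j(s)|\ge c|s|^{1/2}-C(1+s^-)$.
\item[(b)] For $w\in L^2(0,1)$, $\mathcal F_jw(s)=D_j(s)\sum_k\langle w,e_{j,k}\rangle e_{j,k}(1)/(s-\lambda_{j,k})$. Moreover $|e_{j,0}(1)|\ge c$.
\item[(c)] If $|s-\lambda_{j,k}|\ge\eta$ for all $k$, with $0<\eta\le1$, then $\rho_j(s)+\sum_k|s-\lambda_{j,k}|^{-1}\le C\br s/\eta$.
\item[(d)] If $b\ge1$, then $\sum_k(\lambda_{j,k}^2+b^2)^{-1/2}\le Cb^{-1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $\varphi_j(\cdot,s_0)$ is nondecreasing, and it is bounded by Gronwall's lemma. Hence $D_j(s_0)=\int_0^1(s_0-a_j)\varphi_j$ lies in $[c,C]$. The upper bound on $|D_j|$ follows from \eqref{eq:had}. If $\re s\ge s_0$, all factors in \eqref{eq:had} have modulus at least $1$, and at least $c|s|^{1/2}-C$ of them have modulus at least $\sqrt2$. For any other $s\in\Xi$, consider the horizontal segment from $s$ to $s_0+i\im s$. Its points $s'$ satisfy $s_0-\lambda_{j,k}\le2|s'-\lambda_{j,k}|$, so $|D_j'/D_j|\le C$ along it. Its length is at most $s_0+s^-$, and the lower bound follows.

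(b) Green's formula gives $\mathcal F_jw(s)=D_j(s)\,((s-A_j)^{-1}w)(1)$, which we expand in the basis $(e_{j,k})$. Gronwall's lemma started from $x=1$ gives $1=\|e_{j,0}\|\le C|e_{j,0}(1)|$.

(c) We have $c(1+k^2)\le C\br s+|s-\lambda_{j,k}|\le C\eta^{-1}\br s|s-\lambda_{j,k}|$, and $e_{j,k}(1)^2\le C\|e_{j,k}\|_{L^2}\|e_{j,k}\|_{H^1}\le C(1+k)$.

(d) This follows from $(\lambda_{j,k}^2+b^2)^{1/2}\ge c(k^2+b)$.
\end{proof}

\subsection{Spectral reduction of the system}

For $u\in L^2(0,T)$, solving the equations one after the other gives a unique variational solution of \eqref{eq:sys} in $C([0,T];L^2)^N\cap L^2(0,T;H^1)^N$. To a state $w=(w^j)_{1\le j\le N}$ we associate the entire function
$$\mathcal Fw=\sum_{j=1}^N(-1)^{N-j}D_{j+1}\cdots D_N\,\mathcal F_jw^j .$$

\begin{lem}\label{lem:red}
The control $u$ steers $y_0$ to zero in time $T$ if and only if $(\hat u-\mathcal Fy_0)/D$ is entire.
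\end{lem}

\begin{proof}
Testing the $j$-th equation against $\varphi_j$ gives
$$\tfrac{\mathrm d}{\mathrm dt}\mathcal F_jy^j=s\,\mathcal F_jy^j-D_j\,y^j(t,1)-y^{j+1}(t,1).$$
In $\mathcal Fy$ the boundary terms telescope, so that
\begin{equation}\label{eq:tel}
\tfrac{\mathrm d}{\mathrm dt}\mathcal Fy=s\,\mathcal Fy-u+(-1)^NDz .
\end{equation}
Therefore $e^{-sT}\mathcal Fy(T)=\mathcal Fy_0-\hat u+(-1)^ND\hat z$. It remains to check that $w=0$ whenever $\mathcal Fw/D$ is entire. In that case $\mathcal F_Nw^N$ vanishes at the zeros of $D_N$. So $w^N$ is orthogonal to all eigenfunctions of $A_N$, and $w^N=0$. We divide by $D_N$ and repeat the argument.
\end{proof}

Identity \eqref{eq:tel} shows that the transfer function from $u$ to $z$ is $(-1)^N/D$. It also expresses that $z$ is a flat output, as in \cite{MRR} for a single equation.

\subsection{An extremal function and a separation lemma}

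For $b\ge0$, let $R_b(s)=\sqrt{s^2+b^2}$ with $\re R_b\ge0$, and define
$$V_{T,b}(s)=\frac T2\re\big(R_b(s)-s\big)+\sum_{\lambda\in\Lambda}\log\beta_b(s,\lambda),\qquad
\beta_b(s,\lambda)=\frac{|s-\lambda|}{|R_b(s)+R_b(\lambda)|}.$$
When $R_b(s)$ is imaginary, its sign plays no role. Let
\begin{equation}\label{eq:bT}
b_T=\min\Big\{b\ge0\ \Big|\ \sum_{\lambda\in\Lambda}\frac{2}{\sqrt{\lambda^2+b^2}}\le T\Big\}.
\end{equation}
We write $R=R_{b_T}$, $V_T=V_{T,b_T}$ and
\begin{equation}\label{eq:Q}
Q_T(s)=|D(s)|e^{-V_T(s)}=D(s_0)\,e^{-\frac T2\re(R(s)-s)}\prod_{\lambda\in\Lambda}\frac{|R(s)+R(\lambda)|}{s_0-\lambda}.
\end{equation}
The last expression is continuous and positive on $\C$.

\begin{lem}\label{lem:V}
\begin{enumerate}
\item[(a)] $V_T(s)\le Ts^-$ on $\C$. On $\R\setminus\Lambda$ we have $V_T\le V_{T,b}$ for all $b\ge0$, strictly if $b\ne b_T$.
\item[(b)] $\log Q_T$ is superharmonic and $T$-Lipschitz on $\C$, and nondecreasing on $\R$.
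\item[(c)] $b_T\le1+CN^2/T^2$ and $-V_T(s_0)\le CN(1+b_T)$.
\item[(d)] Let $Y$ be entire with $|Y(s)|\le e^{Ts^-}$, and let $Y$ vanish on a family $\Lambda'$ of real numbers, counted with multiplicity. Then, for $b>0$ and $s\in\R$,
$$|Y(s)|\le e^{\frac T2(R_b(s)-s)}\prod_{\lambda\in\Lambda'}\beta_b(s,\lambda).$$
Moreover $\beta_b(s,\cdot)$ is decreasing on $(-\infty,s]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $s\notin\Lambda$ be real or satisfy $\re s\ne0$. For $b>0$,
$$\partial_bV_{T,b}(s)=\re\frac{b}{R_b(s)}\ \Big(\frac T2-\sum_\lambda\frac1{R_b(\lambda)}\Big),$$
and the first factor is positive. So $b_T$ is the unique minimizer. Since $\beta_0\le1$, we have $V_{T,0}(s)\le Ts^-$. The bound on $V_T$ extends to $\C$ by continuity.

(b) Set $\delta=T/2-\sum_\lambda1/R(\lambda)$. Then $\delta\ge0$, and $\delta=0$ unless $b_T=0$. Up to an additive constant,
$$\log Q_T(s)=\frac T2\re s-\delta\,|\re R(s)|-\sum_\lambda\mathsf k\Big(\frac{R(s)}{R(\lambda)}\Big),$$
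where $\mathsf k(w)=|\re w|-\frac12\log\big((1+|\re w|)^2+(\im w)^2\big)$. The function $\mathsf k$ is even and harmonic off the imaginary axis. On that axis its derivative towards either side is $1-(1+|w|^2)^{-1}\ge0$. Hence $\mathsf k$ is subharmonic. Away from $\pm ib_T$, the function $R$ is locally holomorphic up to sign, and isolated points are removable for continuous subharmonic functions. The series converges locally uniformly, so $\log Q_T$ is superharmonic.

Off the imaginary axis, $\log Q_T$ is the real part of a holomorphic function with derivative
\begin{equation}\label{eq:q}
q(s)=\sum_\lambda\frac1{R(\lambda)}\Big(1-\frac{s}{R(s)+R(\lambda)}\Big)+\delta\Big(1-\frac s{R(s)}\Big).
\end{equation}
We have $|R(s)+R(\lambda)|^2\ge|R(s)|^2+b_T^2\ge|s|^2$, and $s/R(s)=\pm1$ if $\delta\neq0$. Thus $|q|\le T$, and $q\ge0$ on the real axis.

(c) The first bound follows from Lemma~\ref{lem:cell}(d). The second follows from $R(s_0)+R(\lambda)\le(s_0-\lambda)+2M+2b_T$.

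(d) The map $s=b\sinh w$ sends the strip $|\im w|<\pi/2$ conformally onto $\Omega_b=\C\setminus\{i\xi\mid\xi\in\R,\ |\xi|\ge b\}$. There $R_b(s)=b\cosh w$ and $\re R_b(s)\ge|\re s|$. Hence $Ye^{-T(R_b-s)/2}$ is holomorphic and bounded by $1$ on $\Omega_b$. For $\lambda=b\sinh w'$ with $w'$ real, $\beta_b(s,\lambda)=|\tanh\frac{w-w'}2|$. This is the modulus of a conformal map of $\Omega_b$ onto the unit disc that vanishes at $\lambda$. The Schwarz lemma gives the inequality, and the formula gives the monotonicity.
\end{proof}

The next lemma is the reason why a single real minimum governs the problem. We write $\C_+=\{\re s>0\}$.

\begin{lem}\label{lem:sep}
Let $\mathcal O$ be $\C$ or $\overline{\C_+}$. Let $E$ be a real entire function of order less than $1$ with only real zeros, having a largest zero $\ell$ interior to $\mathcal O$. Let $\phi:\mathcal O\to\R$ be $B$-Lipschitz and superharmonic in the interior, with $\phi(\bar s)=\phi(s)$. Assume that $G=\phi-\log|E|$ tends to $+\infty$ along the positive real axis.

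Let $m=G(s_*)$ be the minimum of $G$ on $(\ell,\infty)$, and let $\mathcal U$ be the connected component of $\{s\in\mathcal O\mid G(s)>m\}$ that contains all large real numbers. Then:
\begin{enumerate}
\item[(a)] $\mathcal U\cap\R\subset(s_*,\infty)$;
\item[(b)] every $s\in\mathcal U$ with $G(s)>m+1$ is at distance at least $1/B$ from $(-\infty,\ell]$;
\item[(c)] $e^{-G(s)}\le eB(s-\ell)e^{-m}$ for all $s>\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The set $\mathcal U$ is path connected, invariant under conjugation, and does not contain $s_*$. Suppose that it contains a real point $x<s_*$. Join $x$ to a real point $x'>s_*$ by a path in $\mathcal U$, fold this path into the closed upper half-plane, and add its mirror image. We obtain a closed curve in $\mathcal U$ that winds once around $s_*$. As $G$ is superharmonic and exceeds $m$ on this curve, the minimum principle gives $G(s_*)>m$, a contradiction.

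(b) On $(\ell,\infty)$ we have $E'/E\ge1/(s-\ell)$. So $G$ is strictly decreasing on $(\ell,\ell+1/B]$, and $s_*\ge\ell+1/B$. Let $s\in\mathcal U$ satisfy $G(s)>m+1$ and $|\im s|<1/B$. Along the segment from $s$ to $\re s$, $|E|$ does not increase and $\phi$ varies by at most $1$. Hence $\re s\in\mathcal U$, and $\re s>s_*$ by (a).

(c) The bound is clear for $s\ge s_1:=\ell+1/B$. For $\ell<s<s_1$, use $|E(s)|/(s-\ell)\le B|E(s_1)|$ and $\phi(s)\ge\phi(s_1)-1$.
\end{proof}

Lemma~\ref{lem:sep} provides a cutoff function. Fix a smooth nonincreasing $\vartheta$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Define
\begin{equation}\label{eq:chi}
\chi=\vartheta(G-m)\ \text{ on }\mathcal U,\qquad\chi=1\ \text{ on }\mathcal O\setminus\mathcal U,
\end{equation}
and let $S=\{s\in\mathcal U\mid 2\le G(s)-m\le3\}$. Then $\chi$ is locally Lipschitz and equals $1$ near $(-\infty,\ell]$. The set $S$ is at distance at least $1/B$ from this half-line. Almost everywhere, $|\nabla\chi|\le C(B+|E'/E|)\mathbf 1_S$.

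\subsection{The cost of null controllability}

For $1\le j\le N$, let
$$E_j(s)=(s-\lambda_{j,0})\,D_1(s)\cdots D_{j-1}(s),\qquad\ell_j=\max_{i\le j}\lambda_{i,0},$$
so that $\ell_j$ is the largest zero of $E_j$. With $Q_T$ given by \eqref{eq:bT} and \eqref{eq:Q}, define
$$K^*(T)=\max_{1\le j\le N}\ \min_{s>\ell_j}\ \frac{Q_T(s)}{E_j(s)} .$$

\begin{thm}\label{thm:cost}
Under Assumption~\ref{ass:M}, the cascade \eqref{eq:sys} is null controllable in every time $T>0$. There is $C>0$, depending only on $M$, such that for all $N\ge1$ and $T>0$,
$$(2+N+T+1/T)^{-C}\le\frac{K(T)}{K^*(T)}\le(2+N+T+1/T)^{C}.$$
\end{thm}

\begin{proof}
Fix $j$. Write $E=E_j$, $\ell=\ell_j$ and
$$\psi=\frac DE=\frac{D_j\cdots D_N}{s-\lambda_{j,0}},\qquad G=\log Q_T-\log|E|=\log|\psi|-V_T .$$
By Lemmas~\ref{lem:cell}(a) and~\ref{lem:V}(a), $G(s)\ge c|s|^{1/2}-(CN+T)(1+s^-)$ on $\Xi$. So Lemma~\ref{lem:sep} applies with $\mathcal O=\C$, $\phi=\log Q_T$ and $B=1+T$. We keep its notation and that of \eqref{eq:chi}. Note that $K^*(T)$ is the maximum of $e^m$ over $j$.

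By Lemma~\ref{lem:V}(c), $m\le G(s_0)\le p^C$. Hence, if $L=p^{C_0}$ and $C_0=C_0(M)$ is large enough, the set
$$\mathcal W=\{s\in\C\mid|s|^{1/2}>L(1+s^-)\}$$
is contained in $\Xi$, and
\begin{equation}\label{eq:far}
G(s)\ge m+4+c|s|^{1/2}\qquad\text{on }\mathcal W .
\end{equation}
This set is connected. Therefore $\mathcal W\subset\mathcal U$, $\chi=0$ on $\mathcal W$, and $s_*\le L^2$.

\medskip\noindent\emph{Step 1: lower bound.}
Take $y_0^j=(-1)^{N-j}e_{j,0}/e_{j,0}(1)$ and $y_0^i=0$ for $i\ne j$. By Lemma~\ref{lem:cell}(b), $\|y_0\|\le C$ and $\mathcal Fy_0=\psi$. Let $u$ be any real null control for $y_0$. By Lemma~\ref{lem:red}, $W=\hat u/\psi$ is a real entire function and $(W-1)/E$ is entire. In particular $W(\ell)=1$. Also $W(+\infty)=0$, since $\hat u$ is bounded on the positive axis.

Consider the entire function
$$Y=\psi W'=\hat u'-\sum_{\psi(\lambda)=0}\frac{\hat u(s)}{s-\lambda}.$$
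If $\lambda$ is real and $\hat u(\lambda)=0$, then $\hat u(s)/(s-\lambda)$ is the Laplace transform on $(0,T)$ of
$$u_\lambda(t)=\int_0^te^{\lambda(t-t')}u(t')\dd t'=-\int_t^Te^{\lambda(t-t')}u(t')\dd t' .$$
Using the first expression if $\lambda\le0$ and the second otherwise, we get $\|u_\lambda\|_{L^1}\le\min(T,1/|\lambda|)\|u\|_{L^1}$. Summing over $\lambda$ gives $|Y(s)|\lesssim\|u\|_{L^2}\,e^{Ts^-}$.

Let $\ell=\nu_0\ge\nu_1\ge\cdots$ be the zeros of $E$, with multiplicity. By Rolle's theorem applied to $W-1$, the function $W'$ has zeros $\nu_n'\in[\nu_n,\nu_{n-1}]$ for $n\ge1$, again counted with multiplicity. Thus $Y$ vanishes on the family formed by these points and the zeros of $\psi$. For $s>\ell$ we have $\beta_b(s,\nu_n')\le\beta_b(s,\nu_n)$. Lemma~\ref{lem:V}(d), with $b\downarrow b_T$, then gives $|Y(s)|\lesssim\|u\|_{L^2}\,e^{V_T(s)}/\beta_{b_T}(s,\ell)$. In other words,
$$|W'(s)|\lesssim\|u\|_{L^2}\ e^{-G(s)}\,\frac{R(s)+R(\ell)}{s-\ell},\qquad s>\ell .$$
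We integrate this bound, using Lemma~\ref{lem:sep}(c) on $(\ell,L^2)$ and \eqref{eq:far} on $(L^2,\infty)$:
$$1=W(\ell)-W(+\infty)\lesssim\|u\|_{L^2}\,e^{-m}.$$
As $j$ is arbitrary, $K^*(T)\lesssim K(T)$.

\medskip\noindent\emph{Step 2: estimates on the data.}
Let now $y_0$ be any real initial state supported in the cell $j$, with $\|y_0\|\le1$, and let $f=\mathcal Fy_0$. By Lemma~\ref{lem:cell}(b), the poles of $f/D$ lie in $(-\infty,\ell]$, and
$$|f|\le F:=|D_j\cdots D_N|\,\rho_j=|\psi|\,|s-\lambda_{j,0}|\,\rho_j .$$
The function $F^2$ is a sum of squared moduli of products with real zeros. So $F$ is nondecreasing in $|\im s|$.

On $S$ we have $|\psi|\le e^{m+3+V_T}$, and Lemma~\ref{lem:cell}(c) gives $\rho_j+|E'/E|\lesssim\br s$. Hence
\begin{equation}\label{eq:onS}
F\lesssim\br s^2e^{m+V_T}\ \text{ on }S,\qquad|f\,\bar\partial\chi|\lesssim\br s^3e^{m+V_T}\ \text{ a.e.\ on }\C .
\end{equation}
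Suppose that $\chi(s)>0$, and move vertically from $s$ away from the real axis. We eventually enter $\mathcal W$, where $\chi=0$. So we meet a point $s'$ with $0<\chi(s')<1$. This point lies in $S\setminus\mathcal W$ and has the same real part as $s$, whence $\br{s'}\lesssim\br s^2$. From $F(s)\le F(s')$ and $V_T(s')\le Ts^-$ we obtain
\begin{equation}\label{eq:chif}
|\chi f|\lesssim\br s^4e^{m+Ts^-}\qquad\text{on }\C .
\end{equation}

Let $\epsilon=1/(4L^2)$ and $\mu(s)=\big((1-e^{-\epsilon s})/(\epsilon s)\big)^3$. Then
\begin{equation}\label{eq:mu}
|\mu|\lesssim\br s^{-3}e^{3\epsilon s^-}\ \text{ on }\C,\qquad|1/\mu|\lesssim\br s^{-6}\ \text{ on }\C\setminus\mathcal W .
\end{equation}
The first bound is immediate. For the second, let $s\notin\mathcal W$. If $s^-\le1$, then $|\epsilon s|\le1$, so $|\mu|\ge c$ and $\br s\lesssim1$. If $s^-\ge1$, then $|1-e^{-\epsilon s}|\ge\epsilon e^{\epsilon s^-/2}$, so $|1/\mu|\le|s|^3e^{-3\epsilon s^-/2}$, while $\br s\le5L^2(s^-)^2$. The bound follows in both cases.

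\medskip\noindent\emph{Step 3: construction of the control.}
We use H\"ormander's theorem \cite[Thm.~4.4.2]{Hor}: if $\Phi$ is subharmonic on $\C$ and $\int|g|^2e^{-\Phi}<\infty$, then the equation $\bar\partial\zeta=g$ has a solution with
$$\int_\C|\zeta|^2e^{-\Phi}(1+|s|^2)^{-2}\le\int_\C|g|^2e^{-\Phi}.$$
We take $\Phi=-2\log Q_T$, which is subharmonic by Lemma~\ref{lem:V}(b), and $g=f\,\bar\partial\chi/(\mu D)$. By \eqref{eq:onS} and \eqref{eq:mu}, $|g|Q_T\lesssim e^m\br s^{-3}$. Therefore $\int|\zeta|^2Q_T^2\br s^{-4}\lesssim e^{2m}$.

The function $H=\chi f/\mu-D\zeta$ satisfies $\bar\partial H=0$, so it is entire. Using \eqref{eq:chif}, \eqref{eq:mu} and $|D|\le Q_Te^{Ts^-}$, we get
$$\int_\C|H|^2e^{-2Ts^-}\br s^{-4}\lesssim e^{2m}.$$
The mean value inequality on discs of radius $1/(1+T)$ gives $|H|\lesssim\br s^2e^{m+Ts^-}$. Hence $|\mu H|\lesssim\br s^{-1}e^{m+(T+3\epsilon)s^-}$. By the Paley--Wiener theorem, $\mu H$ is the Laplace transform of some $u\in L^2(0,T+3\epsilon)$ with $\|u\|_{L^2}\lesssim e^m$.

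The meromorphic function
$$(\mu H-f)/D=(\chi-1)f/D-\mu\zeta$$
is locally square integrable, because $\chi=1$ near the poles of $f/D$. It is thus entire. Since $f$ and $D$ are real, this remains true when $u$ is replaced by $\re u$. By Lemma~\ref{lem:red}, $\re u$ steers $y_0$ to zero in time $T+3\epsilon$. Adding the controls of the $N$ cells gives $K(T+3\epsilon)\lesssim K^*(T)$.

\medskip\noindent\emph{Step 4: removing the extra time.}
Increase $C_0$ so that the same $L$ works for all times in $[T/2,T]$, and so that $3\epsilon\le T/2$ and $\epsilon\,b_{T/2}\le1$. Steps 2 and 3 at the time $T_1=T-3\epsilon$ give $K(T)\lesssim K^*(T_1)$. For real $s\ge-M$, Lemma~\ref{lem:V}(a) gives
$$V_T(s)\le V_{T,b_{T_1}}(s)\le V_{T_1}(s)+\tfrac32\epsilon\,(b_{T_1}+2M)\le V_{T_1}(s)+C .$$
Since $\ell_j\ge-M$, it follows that $K^*(T_1)\le CK^*(T)$. This completes the proof.
\end{proof}

\begin{rem}
The function $Q_T$ does not depend on the order of the cells, but the $E_j$ do. In the setting of \cite{LPT}, sorting the cells so that $a_1\le\dots\le a_N$ minimizes each $\ell_j$ and maximizes each $E_j$. Up to the polynomial factor, it is therefore cheapest to place the most unstable cells closest to the actuator.
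\end{rem}

\subsection{Application to fast controls}

\begin{cor}\label{cor:fast}
Assume that $d_j=\gamma_j=1$ and $|a_j|\le M$ for all $j$. Then, for all $N\ge1$ and $0<T\le N$,
$$\Big|\log K(T)-\frac{\Gamma(1/4)^4}{8\pi^3}\,\frac{N^2}{T}\Big|\le CN\log\Big(2+\frac NT\Big).$$
\end{cor}

\begin{proof}
Choosing $s=s_0$ in the definition of $K^*$ gives $K^*(T)\le e^{CN}Q_T(s_0)$. Choosing $j=1$, and using $s_*\le L^2$ and Lemma~\ref{lem:V}(b), gives $Q_T(s_0)\lesssim e^{CT}K^*(T)$. Hence $\log K(T)=-V_T(s_0)+\mathrm O(N+\log p)$.

Here $|\lambda_{j,k}+k^2\pi^2|\le M$. For $k\ge1$, uniformly in $b$, this gives $-\log\beta_b(s_0,\lambda_{j,k})=\operatorname{arsinh}(b/(k\pi)^2)+\mathrm O(k^{-2})$. The term $k=0$ is $\mathrm O(\log(2+b))$. An integration by parts shows that
$$\int_0^\infty\operatorname{arsinh}(x^{-2})\dd x=2I,\qquad I=\int_0^\infty\frac{\mathrm dx}{\sqrt{1+x^4}}=\frac{\Gamma(1/4)^2}{4\sqrt\pi}.$$
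Comparing the sum over $k$ with this integral, we find
$$-V_{T,b}(s_0)=\frac{2I}{\pi}N\sqrt b-\frac T2b+\mathrm O\big(N\log(2+b)\big).$$
The left-hand side is maximal at $b_T$. The main term is maximal at $b=(2IN/(\pi T))^2$, where it equals $2I^2N^2/(\pi^2T)=\kappa_\star N^2/T$. Both values of $b$ are at most $CN^2/T^2$, and the result follows.
\end{proof}

\section{The best output feedback}\label{sec:fb}

Let $P=(-1)^N/D$ be the transfer function of the cascade. A finite-dimensional linear time-invariant controller $u=-\mathcal Cz$ has a real, proper, rational transfer function $\mathcal C$. Set $W=P\mathcal C/(1+P\mathcal C)$. Up to signs, the closed-loop transfer functions from the actuator disturbance and the sensor noise to the input and the output are
\begin{equation}\label{eq:four}
W,\qquad1-W,\qquad DW,\qquad(1-W)/D .
\end{equation}
Let $\mathcal G$ be the infimum, over $\mathcal C$, of the largest of their four $H^\infty(\C_+)$ norms. Up to a factor $2$, $1/\mathcal G$ is the optimal robust stability margin in the gap metric \cite{GS}. A decay rate $\delta$ is imposed by replacing $a_j$ with $a_j+\delta$. The controllers of \cite{LPT} for the measurement $y^1(t,1)$ belong to this class.

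Define the Poisson integral
$$h(s)=\frac1\pi\int_\R\frac{\re s}{|s-i\xi|^2}\log\big(1+|D(i\xi)|^2\big)\dd\xi,\qquad s\in\C_+ .$$

\begin{thm}\label{thm:fb}
Under Assumption~\ref{ass:M}, suppose that $\ell=\max\Lambda>0$ and that $|\lambda|\ge\eta$ for all $\lambda\in\Lambda$, where $0<\eta\le1$. Let $\mathcal G^*=\min_{s>\ell}e^{h(s)}/D(s)$. There is $C>0$, depending only on $M$, such that
$$(2+N+1/\eta)^{-C}\le\mathcal G/\mathcal G^*\le(2+N+1/\eta)^{C}.$$
\end{thm}

\begin{proof}
In this proof, $\lesssim$ refers to $p=2+N+1/\eta$. By Lemma~\ref{lem:cell}(c) and (d), $\sum_\lambda(\lambda^2+\xi^2)^{-1/2}\lesssim\br\xi^{-1/2}$. So the boundary function $h_0(\xi)=\log(1+|D(i\xi)|^2)$ satisfies $|h_0'|\lesssim\br\xi^{-1/2}$ and $|h_0''|\lesssim1$. The components of $\nabla h$ are the Poisson and conjugate Poisson integrals of $h_0'$. Hence $h$ is $B$-Lipschitz on $\overline{\C_+}$ for some $1\le B\lesssim1$.

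Let $\Delta$ be holomorphic in $\C_+$, continuous on $\overline{\C_+}$ and positive on the real axis, with $|\Delta|=e^h$. Lemma~\ref{lem:cell}(a) gives $0\le h\le CN\br s^{1/2}$. By the Phragm\'en--Lindel\"of principle, $|\Delta|\ge\max(1,|D|^2)$. Thus $G=h-\log|D|$ satisfies $G\ge\big|\log|D|\big|$, and $e^G=|D|+1/|D|$ on the imaginary axis.

We apply Lemma~\ref{lem:sep} with $\mathcal O=\overline{\C_+}$, $\phi=h$ and $E=D$. Here $e^m=\mathcal G^*$ and $0\le m\le G(s_0)\le CN$. By Lemma~\ref{lem:cell}(a), there is $L\lesssim1$ such that the inequality \eqref{eq:far} holds for all $s\in\overline{\C_+}$ with $|s|\ge L^2$.

\medskip\noindent\emph{Lower bound.}
Suppose that the functions \eqref{eq:four} are holomorphic and bounded by $\mathcal G_1$ in $\C_+$. In the strip $0\le\re s\le\eta/2$ we have $|D'/D|\lesssim1$. Choose $\epsilon=p^{-C}\le\eta/2$ so that $\epsilon(B+|D'/D|)\le1$ there. On the line $\re s=\epsilon$ we then have $e^G\le C(|D|+1/|D|)$. Moreover,
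$$DW'=(DW)'-\frac{D'}D\,DW,\qquad\frac{W'}D=-\Big(\frac{1-W}D\Big)'-\frac{D'}D\,\frac{1-W}D .$$
Cauchy's inequality therefore gives $|W'\Delta/D|\lesssim\mathcal G_1$ on this line.

Let $\ell=\nu_0\ge\dots\ge\nu_r\ge\eta$ be the positive zeros of $D$. They are zeros of $W-1$, so $W'$ has zeros $\nu_n'\in[\nu_n,\nu_{n-1}]$ for $1\le n\le r$, counted with multiplicity. The function
$$Y=\frac{W'\Delta}D\ \frac{s-\ell}{s+1}\ \prod_{n=1}^r\frac{s-\nu_n}{s-\nu_n'}$$
is holomorphic in $\C_+$. Each factor of the product has modulus at most $1$ on the line $\re s=\epsilon$, and at least $1$ on $(\ell,\infty)$. To the right of the line, $\log|Y|\le\mathrm O(\br s^{1/2})$. By the Phragm\'en--Lindel\"of principle, $|Y|\lesssim\mathcal G_1$ there. Hence
$$|W'(s)|\lesssim\mathcal G_1\,e^{-G(s)}\,\frac{s+1}{s-\ell},\qquad s>\ell .$$
We have $W(\ell)=1$, and $W(+\infty)=0$ because $DW$ is bounded. Integrating as in Step~1 of the proof of Theorem~\ref{thm:cost}, we obtain $e^m\lesssim\mathcal G_1$.

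\medskip\noindent\emph{Upper bound.}
The set $S$ lies in the disc $|s|\le L^2$, and $|\nabla\chi|\lesssim1$ by Lemma~\ref{lem:cell}(c). Let $g=\Delta\,\bar\partial\chi/D$ on $S$ and $g=0$ elsewhere, so that $|g|\lesssim e^m$. Its Cauchy transform $\zeta=g*\frac1{\pi s}$ solves $\bar\partial\zeta=g$. It is continuous, vanishes at infinity, and satisfies $|\zeta|\lesssim e^m$. Define $W=\chi-\zeta D/\Delta$, so that
$$DW=\chi D-\frac{\zeta D^2}{\Delta},\qquad\frac{1-W}D=\frac{1-\chi}D+\frac\zeta\Delta .$$
These three functions are holomorphic in $\C_+$, real on the real axis, continuous on $\overline{\C_+}$, and vanish at infinity. The terms containing $\zeta$ are bounded by $|\zeta|$.

We estimate the other terms on the imaginary axis, where $|D(i\xi)|$ increases with $|\xi|$. If $|D(i\xi)|>e^{m+3}$, then $G>m+3$ on the ray from $i\xi$ to infinity, so $i\xi\in\mathcal U$ and $\chi(i\xi)=0$. If $|D(i\xi)|<e^{-m}$, then $G>m$ on the segment from $0$ to $i\xi$. Since $0\notin\mathcal U$ by Lemma~\ref{lem:sep}(a), we get $\chi(i\xi)=1$. Thus $|\chi D|$ and $|(1-\chi)/D|$ are at most $e^{m+3}$ on the axis. By the maximum principle, the four functions \eqref{eq:four} are $\lesssim e^m$ in $\C_+$.

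It remains to make the controller finite-dimensional. Let
$$\Pi=\prod_{n=0}^r\frac{s-\nu_n}{s+\nu_n},\qquad X_1=\frac{DW}\Pi,\qquad X_2=\frac{1-W}\Pi .$$
Then $\Pi/D\in H^\infty(\C_+)$ and $(\Pi/D)X_1+\Pi X_2=1$. The functions $X_1,X_2$ are holomorphic in $\C_+$ and continuous on $\overline{\C_+}\cup\{\infty\}$, with $X_2(\infty)=1$. They are therefore uniform limits of real polynomials $\tilde X_1,\tilde X_2$ in $(s-1)/(s+1)$. Along this approximation, $Z=(\Pi/D)\tilde X_1+\Pi\tilde X_2$ tends to $1$ uniformly, and $\mathcal C=(-1)^N\tilde X_1/\tilde X_2$ is eventually proper. Its closed-loop functions are
$$\frac{\Pi\tilde X_1}{DZ},\qquad\frac{\Pi\tilde X_2}{Z},\qquad\frac{\Pi\tilde X_1}{Z},\qquad\frac{\Pi\tilde X_2}{DZ},$$
which converge uniformly to the functions \eqref{eq:four}. Hence $\mathcal G\lesssim e^m$.
\end{proof}

\section{Cascade of $N$ identical heat equations}\label{sec:id}

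We now add the following assumption, and allow constants to depend on the cell.

\begin{assum}\label{ass:id}
The data $(d_j,a_j,\gamma_j)$ do not depend on $j$ or $N$.
\end{assum}

Write $\sD=D_1$ and $\lambda_k=\lambda_{1,k}$. Let $v_\tau$ be the function $V_\tau$ of a single cell, so that $V_T=Nv_{T/N}$. Let $\omega$ be the unique solution of $\sD(\omega)=1$ in $(\lambda_0,\infty)$. The rate function is
$$\kappa(\tau)=\min_{\lambda_0<s\le\omega}\big(-v_\tau(s)\big).$$

\begin{lem}\label{lem:theta}
For every $\tau>0$ there is $\theta\in[0,1]$ such that $\theta\log\sD-v_\tau\ge\kappa(\tau)$ on $(\lambda_0,\infty)$.
\end{lem}

\begin{proof}
Let $q$ be the function \eqref{eq:q} for a single cell and the time $\tau$, and let $\mathsf g=\sD'/\sD=\sum_k1/(s-\lambda_k)$. Then $v_\tau'=\mathsf g-q$. We claim that $\min(q/\mathsf g,1)$ is nondecreasing on $(\lambda_0,\infty)\setminus\{0\}$.

Suppose first that $b=b_\tau>0$. In $\Omega_b\cap\{\im s>0\}$ we have $\re q>0$ and $\im\mathsf g<0$. So $\arg q-\arg\mathsf g$ is a bounded harmonic function there, with $\arg\mathsf g\in(-\pi,0)$. On the real axis its boundary values are $0$ or $\pi$, outside a countable set. On the slit, $s=i\xi$ with $\xi>b$ and $R(s)=\pm it$ with $t=\sqrt{\xi^2-b^2}$. A direct computation gives
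$$q-\mathsf g=\sum_k\frac{\xi^2\mp\xi t+\lambda_k^2+\lambda_kR(\lambda_k)}{R(\lambda_k)\,(\xi^2+\lambda_k^2)} .$$
This is real and nonnegative, because $\xi t\le\xi^2-b^2/2$ and $|\lambda_k|R(\lambda_k)\le\lambda_k^2+b^2/2$. Hence $\arg q\ge\arg\mathsf g$ on both sides of the slit, and in the whole domain by the maximum principle. Both arguments vanish on $(\lambda_0,\infty)$. The Cauchy--Riemann equations then show that $q/\mathsf g$ is nondecreasing on this interval.

If $b_\tau=0$, then $q=q_0+2\delta\,\mathbf 1_{s<0}$ on the real axis, where $\delta\ge0$ and $q_0$ is the limit of the previous functions $q$ as $b\downarrow0$. Since $q_0/\mathsf g$ and $1/\mathsf g$ are nondecreasing, so is $q/\mathsf g$ on each side of $0$. If $\lambda_0<0$, then $v_\tau=0$ and $q/\mathsf g=1$ on $(0,\infty)$. The claim follows.

Let $1-\theta$ be the right limit of $\min(q/\mathsf g,1)$ at $\omega$. The derivative of $\theta\log\sD-v_\tau$ is $q-(1-\theta)\mathsf g$, which is nonnegative to the right of $\omega$. If $\theta=0$, this already proves the lemma. If $\theta>0$, the derivative is also nonpositive to the left of $\omega$, so the minimum is $-v_\tau(\omega)\ge\kappa(\tau)$.
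\end{proof}

\begin{thm}\label{thm:id}
Let Assumptions~\ref{ass:M} and~\ref{ass:id} hold.
\begin{enumerate}
\item[(a)] For all $N\ge1$ and $T>0$,
$$\big|\log K(T)-N\kappa(T/N)\big|\le C\log(2+N+T+1/T).$$
\item[(b)] We have $\kappa(\tau)>0$ for $\tau<\tau_c$ and $\kappa(\tau)<0$ for $\tau>\tau_c$, where
$$\tau_c=\begin{cases}+\infty&\text{if }\lambda_0\ge0,\\ 2\,\sD'(0)/\sD(0)&\text{if }\lambda_0<0\le\omega,\\ |\omega|^{-1}\log\sD(|\omega|)&\text{if }\omega<0.\end{cases}$$
\item[(c)] Suppose that $\lambda_0>0$ and that no $\lambda_k$ vanishes. Let $h_1$ be the Poisson integral of $\log^+|\sD(i\xi)|$, and let $\sigma=\min_{s>\lambda_0}(2h_1(s)-\log\sD(s))$. Then $\sigma>0$ and $|\log\mathcal G-N\sigma|\le C\log(1+N)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\tau=T/N$ and $n=N-j+1$. The function $G$ in the proof of Theorem~\ref{thm:cost} is
$$G=n\log\sD-Nv_\tau-\log(s-\lambda_0).$$
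On $(\lambda_0,\omega]$ we have $\sD\le1$ and $c\le\sD(s)/(s-\lambda_0)\le C$. Evaluating $G$ at the point that defines $\kappa(\tau)$ gives $m\le N\kappa(\tau)+C$ for every $j$. Conversely, take $\theta$ from Lemma~\ref{lem:theta} and $n=\max(1,\lceil\theta N\rceil)$, so that $0\le n-\theta N\le1$. Then
$$G(s)\ge N\kappa(\tau)+\log\frac{\min(1,\sD(s))}{s-\lambda_0}.$$
Since $s_*\le L^2$, this gives $m\ge N\kappa(\tau)-C\log(2+N+T+1/T)$. We conclude by Theorem~\ref{thm:cost}.

(b) Write $v_{\tau,0}$ for the function $V_{\tau,0}$ of a single cell. By Lemma~\ref{lem:V}(a), $v_\tau\le v_{\tau,0}$, strictly if $b_\tau>0$. If $\lambda_0>0$, then $v_{\tau,0}<0$ on $(\lambda_0,\infty)$. If $\lambda_0=0$, then $v_{\tau,0}=0$ there and $b_\tau>0$. In both cases $\kappa(\tau)>0$ for every $\tau$.

Let now $\lambda_0<0$. Then $v_{\tau,0}=0$ on $[0,\infty)$. For $0<x<|\lambda_0|$,
$$v_{\tau,0}(-x)=x\big(\tau-\Theta(x)\big),\qquad\Theta(x)=\frac1x\log\frac{\sD(x)}{\sD(-x)}=\frac2x\sum_k\operatorname{artanh}\frac x{|\lambda_k|}.$$
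The function $\Theta$ increases from $\Theta(0)=2\sum_k1/|\lambda_k|=2\sD'(0)/\sD(0)$, and $\tau_c=\Theta(\omega^-)$. If $\tau<\Theta(0)$, then $b_\tau>0$ and $v_\tau<v_{\tau,0}\le0$, so $\kappa(\tau)>0$. If $\tau\ge\Theta(0)$, then $v_\tau=v_{\tau,0}$. This function is negative on $(\lambda_0,\omega]$ when $\tau<\tau_c$, and takes a positive value there when $\tau>\tau_c$.

(c) We have $0\le h-2Nh_1\le\log2$, so the estimate follows from Theorem~\ref{thm:fb}. Letting $N\to\infty$ in $h\ge2\log|D|$ gives $h_1\ge\log|\sD|$. Hence $2h_1-\log\sD\ge h_1>0$ on $(\lambda_0,\infty)$. The minimum is attained, so $\sigma>0$.
\end{proof}

\begin{rem}
For a stable cell, $\sD'(0)/\sD(0)$ is the mean of the normalized impulse response, and $\omega\ge0$ means that the static gain has modulus $1/\sD(0)\ge1$. In this case the critical time $N\tau_c$ is twice the mean transit time through the cascade.
\end{rem}

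\begin{rem}
For the identical cells of \cite{LPT}, we have $\lambda_0=a$ and $\omega=a+r_0^2$, where $r_0\approx0.932$ solves $r_0\sinh r_0=1$. Hence $\tau_c=+\infty$ for $a\ge0$, and
$$\tau_c=\begin{cases}\dfrac1{|a|}+\dfrac{\coth\sqrt{|a|}}{\sqrt{|a|}}&\text{if }-r_0^2\le a<0,\\[3mm]
\dfrac{\log(\varrho\sinh\varrho)}{|a|-r_0^2},\quad\varrho=\sqrt{2|a|-r_0^2},&\text{if }a<-r_0^2.\end{cases}$$
If $a>0$ and $\sqrt a/\pi$ is not an integer, every stabilizing controller considered in Section~\ref{sec:fb} has a closed-loop gain of at least $(1+N)^{-C}e^{\sigma N}$, whatever its dimension.
\end{rem}

\section{Conclusion}\label{sec:concl}

For boundary-coupled heat cascades with uniformly bounded coefficients, the null-control cost is given, up to polynomial factors, by explicit minimizations on a real half-line. The same holds for the best output feedback gain of an unstable cascade with no zero eigenvalue. Both proofs use that the transfer function has real poles and no zeros. Collocated couplings and wave-heat cascades do not have this structure and are not covered. The exact polynomial factors, and with them the behavior of the cost at the critical time, remain open.

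\begin{thebibliography}{99}

\bibitem{AKBGT}
F.~Ammar Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos, and L.~de Teresa.
Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences.
\emph{J. Funct. Anal.}, 267, 2014.

\bibitem{BBM}
A.~Benabdallah, F.~Boyer, and M.~Morancey.
A block moment method to handle spectral condensation phenomenon in parabolic control problems.
\emph{Ann. H. Lebesgue}, 3, 2020.

\bibitem{BT}
C.~A. Berenstein and B.~A. Taylor.
A new look at interpolation theory for entire functions of one variable.
\emph{Adv. Math.}, 33, 1979.

\bibitem{BB}
K.~Bhandari and F.~Boyer.
Boundary null-controllability of coupled parabolic systems with Robin conditions.
\emph{Evol. Equ. Control Theory}, 10, 2021.

\bibitem{CG}
J.-M. Coron and S.~Guerrero.
Singular optimal control: a linear 1-D parabolic-hyperbolic example.
\emph{Asymptot. Anal.}, 44, 2005.

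\bibitem{DE}
J.~Dard\'e and S.~Ervedoza.
On the cost of observability in small times for the one-dimensional heat equation.
\emph{Anal. PDE}, 12, 2019.

\bibitem{FR}
H.~O. Fattorini and D.~L. Russell.
Exact controllability theorems for linear parabolic equations in one space dimension.
\emph{Arch. Rational Mech. Anal.}, 43, 1971.

\bibitem{Garnett}
J.~B. Garnett.
\emph{Bounded Analytic Functions}.
Academic Press, 1981.

\bibitem{GS}
T.~T. Georgiou and M.~C. Smith.
Optimal robustness in the gap metric.
\emph{IEEE Trans. Automat. Control}, 35, 1990.

\bibitem{Glass}
O.~Glass.
On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation.
arXiv:2609.08842, 2026.

\bibitem{Hor}
L.~H\"ormander.
\emph{An Introduction to Complex Analysis in Several Variables}.
North-Holland, third edition, 1990.

\bibitem{KL}
K.~Koike and V.~Laheurte.
Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$.
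arXiv:2609.35355, 2026.

\bibitem{LPT}
H.~Lhachemi, C.~Prieur, and E.~Tr\'elat.
Boundary output feedback stabilization of a cascade of $N$ heat equations.
arXiv:2506.10500, 2025.

\bibitem{LPT2}
H.~Lhachemi, C.~Prieur, and E.~Tr\'elat.
Boundary control of heat-heat cascades.
arXiv:2506.10497, 2025.

\bibitem{LPT3}
H.~Lhachemi, C.~Prieur, and E.~Tr\'elat.
Null-controllable data for cascade heat equations: almost sharp spectral spaces and modal critical times.
arXiv:2610.14134, 2026.

\bibitem{Lissy}
P.~Lissy.
Preprint on the optimal cost of fast boundary controls for the one-dimensional heat equation, 2026.
Quoted from \cite{Glass} and \cite{KL}, where it is reference 19.

\bibitem{MRR}
P.~Martin, L.~Rosier, and P.~Rouchon.
Null controllability of one-dimensional parabolic equations by the flatness approach.
\emph{SIAM J. Control Optim.}, 54, 2016.

\bibitem{PZB}
F.~Pasqualetti, S.~Zampieri, and F.~Bullo.
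Controllability metrics, limitations and algorithms for complex networks.
\emph{IEEE Trans. Control Netw. Syst.}, 1, 2014.

\bibitem{PY}
R.~Pates and K.~Yamamoto.
Sensitivity function trade-offs for networks with a string topology.
arXiv:1809.07230, 2018.

\bibitem{tang}
J.-Q. Tang, J.-M. Wang, and W.~Kang.
Boundary feedback stabilization of an unstable cascaded heat--heat system with different reaction coefficients.
\emph{Systems Control Lett.}, 183, 2024.

\bibitem{Zettl}
A.~Zettl.
\emph{Sturm--Liouville Theory}.
American Mathematical Society, 2005.

\end{thebibliography}

\end{document}
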